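# Stability of Multi-Agent Learning in Heterogeneous Competitive Networks: An $N^{3/2}$ Law for Centred Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Learning in competitive network games is believed to become harder to stabilise as agents gain neighbours. We ask how many connections $N$ agents can sustain when the network may be chosen freely. Payoffs are Gaussian, with a fixed correlation $-1<\Gamma<0$ between opponents.

We first treat *centred* games, whose payoff rows have zero mean. We study local stability of the uniform equilibrium as the number of actions $n$ tends to infinity, at exploration rate $T\approx\theta/\sqrt n$. For large $N$, and $\theta$ between a constant depending on $\Gamma$ and $\sqrt N$, we prove that the largest number of edges of a stable network is of order $\theta N^{3/2}$. Regular networks allow only order $\theta^2N$. Our networks have minimum degree of order $\theta\sqrt N$, and are stable because their hubs have different degrees.

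We then prove two results without centring, for every fixed $n$. Some networks of minimum degree $N^{c}$, with $c>0$, have a locally stable equilibrium with high probability at $T=O(\sqrt{\ln N})$. Moreover, attaching sufficiently many new agents to any network, in suitable numbers, makes Q-Learning converge from every interior initial condition with any prescribed probability below one. This requires only $nT^2$ of order $1+(\ln N)/n$, however dense the original network is.

## 1 Introduction

Agents who learn in a competitive game face opponents who are adapting at the same time. In network zero-sum games, Q-Learning nevertheless converges at every positive exploration rate (Leonardos, Piliouras and Spendlove 2021). In random games which are only partly competitive, mean-field calculations predict a stability boundary below which learning fails to settle (Galla and Farmer 2013). When all agents interact, the predicted stable region shrinks as agents are added (Sanders, Farmer and Galla 2018).

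Hussain and Belardinelli (2023) argued that the relevant quantity is the number of neighbours. On regular networks their boundary depends on the degree and not on the number of agents. They left heterogeneous networks open, and suggested describing them through quantities such as norms of the adjacency matrix. The known sufficient conditions for convergence have this form: they ask for exploration proportional to a degree or to such a norm (Hussain et al. 2024; Leonte et al. 2025).

This suggests that a large system of learners can only be kept stable by keeping it sparse. We show that this is not so, and for centred games we determine how dense a stable network can be.

**Model and Contributions.** We study the Q-Learning dynamics with the Gaussian payoffs of Hussain and Belardinelli, for $-1<\Gamma<0$, on arbitrary networks. The first two results concern local stability of the uniform equilibrium of centred games, in the limit of many actions.

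- Theorem 1 identifies the stability boundary $\lambda(G)$ of every network $G$.
- Theorem 2 is our main result. A network of average degree $\bar d$ and maximum degree $\Delta$ has $\lambda(G)\gtrsim\bar d/\sqrt\Delta$. An explicit family, the *staircase networks*, has $\lambda(G)\lesssim 1+\bar d/\sqrt N$. These bounds give the $N^{3/2}$ law. In particular, every agent can have order $\sqrt N$ neighbours while the boundary stays bounded.

The other two results hold in the original, uncentred ensemble, with any fixed number of actions.

- Theorem 3 shows that staircase networks of polynomial minimum degree have a locally stable equilibrium, with high probability, at $T=O(\sqrt{\ln N})$.
- Theorem 4 shows that *adding* agents can make learning converge globally on any network, with any prescribed probability below one, once $nT^2\gtrsim 1+(\ln N)/n$. The new agents use the same learning rule and have payoffs from the same ensemble. Only their numbers, which are large, are designed.

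**Related Work.** The linearised problem belongs to the study of complexity and stability begun by May (1972), where negative correlation describes predator–prey interactions (Allesina and Tang 2012). Numerical and statistical-physics studies have found that degree heterogeneity can stabilise such systems (Yan, Martinez and Liu 2014; Baron 2022). They have also found that sparse predator–prey systems of bounded mean degree can remain stable at any size (Mambuca, Cammarota and Neri 2022). These works analyse given ensembles of graphs. We know of no earlier solution of the extremal problem over all networks.

Criteria of the form in Theorem 1 have been derived by physics methods for block matrices (Patil, Aguirre-López and Bouchaud 2024). Alt et al. (2019) confine the spectrum of general Kronecker matrices. Our bound on the number of edges also needs the existence of an unstable eigenvalue, so we give a full proof, using the two-sided estimates of Bandeira et al. (2024). Chan and Galla (2026) study two-action games in which, as in our centred games, no action has a background advantage.

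That a spread of frequencies can stabilise coupled oscillators is an old idea (Mirollo and Strogatz 1990), and mistuning is used in control (Barooah, Mehta and Hespanha 2009). Here the frequencies are produced by the degrees of an unweighted graph. The relative entropy in the proof of Theorem 4 is the Lyapunov function of Leonardos, Piliouras and Spendlove (2021).

## 2 Preliminaries

### 2.1 Game Model

A network is a simple graph on $N$ agents. We write $G$ for both the graph and its adjacency matrix, $l\sim k$ for adjacency, and $d_k$ for the degree of $k$. The average and maximum degrees are $\bar d$ and $\Delta$.

Each agent has $n\ge2$ actions and plays a mixed strategy $x_k$. Each edge carries $n\times n$ payoff matrices $A^{kl},A^{lk}$, and the reward vector of agent $k$ is $r_k=\sum_{l\sim k}A^{kl}x_l$. Let $\sigma(h)_i=e^{h_i}/\sum_je^{h_j}$.

**Definition 1.** A profile $x$ is a *Quantal Response Equilibrium* (QRE) at exploration rate $T>0$ if $x_k=\sigma(r_k/T)$ for all $k$.

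A QRE always exists (McKelvey and Palfrey 1995). We write $u$ for the uniform strategy or profile, $V=\mathbf 1^\perp\subset\mathbb R^n$, and $P$ for the orthogonal projection onto $V$. Norms are Euclidean or operator norms.

**Payoff Correlations.** In the *Gaussian game*, the pairs $(A^{kl}_{ij},A^{lk}_{ji})$ are independent Gaussian pairs with mean zero, unit variances and correlation $\Gamma$. Throughout,
$$\gamma=-\Gamma\in(0,1),\qquad \beta=\sqrt{1-\gamma^2}.$$
The *centred game* replaces each $A^{kl}$ by $A^{kl}P$, which subtracts from each row its mean. All actions then earn the same reward against uniform play, as in Rock-Paper-Scissors. Hence $u$ is a QRE for every $T$.

### 2.2 Learning Model

The Q-Learning dynamics (Sato and Crutchfield 2003; Tuyls, 't Hoen and Vanschoenwinkel 2006) are
$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}-\langle x_k,r_k\rangle+T\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{QLD}$$
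For interior strategies put $Q_k=TP\ln x_k\in V$. After rescaling time by $T$, (QLD) becomes
$$\dot Q_k=-Q_k+\sum_{l\sim k}PA^{kl}x_l,\qquad x_k=\sigma(Q_k/T).\tag{1}$$
Its fixed points are the QRE. A QRE is *linearly stable* if all eigenvalues of the Jacobian have negative real part. It is *unstable* if one has positive real part.

The derivative of $\sigma$ at a point with image $x$ is $D(x)=\operatorname{diag}(x)-xx^\top$. It satisfies $0\preceq D(x)\preceq\operatorname{diag}(x)$ and $D(u)=P/n$.

Let $m=n-1$. In an orthonormal basis of $V$, the Jacobian of the centred game at $u$ is
$$-I+W/\theta,\qquad \theta=nT/\sqrt m.\tag{2}$$
The matrix $W$ has $m\times m$ blocks, which vanish off the edges. On each edge, $W_{kl}=X$ and $W_{lk}=-\gamma X^\top+\beta Y$. Here $X$ and $Y$ have independent $\mathcal N(0,1/m)$ entries and are drawn independently for each edge.

## 3 Statistical Analysis of Learning in Heterogeneous Networks

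We first describe the boundary of an arbitrary network through one response function per agent. We then optimise the boundary over all networks, and finally return to uncentred games. Theorem 2 is proved in this section and the other theorems in the Appendix.

### 3.1 Effective Response

Consider the Hilbert space with an orthonormal basis indexed by the finite walks in $G$, with backtracking allowed. Let $J$ send a walk to the sum of its one-step extensions, so that $\|J\|=\sqrt\Delta$. Let $e_k$ be the walk of length zero at $k$. The operator $K=\sqrt\gamma\,(J-J^*)$ is skew-adjoint, and we define
$$g_k(z)=\langle e_k,(z-K)^{-1}e_k\rangle,\qquad \operatorname{Re}z>0.$$
Removing the root from the tree of walks starting at $k$ leaves a copy of the tree of each neighbour. The Schur complement formula therefore gives
$$\frac1{g_k}=z+\gamma\sum_{l\sim k}g_l.\tag{3}$$
By the spectral theorem, there are probability measures $\mu_k$ on $[-2\sqrt\Delta,2\sqrt\Delta]$ with
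$$g_k(z)=\int\frac{\mu_k(d\nu)}{z-i\nu},\qquad\int\nu^2\,\mu_k(d\nu)=\|Ke_k\|^2=\gamma d_k.\tag{4}$$
In particular, $\operatorname{Re}g_k>0$ and $|g_k|\le1/\operatorname{Re}z$.

**Definition 2.** Let $\rho(z)$ be the largest eigenvalue of the symmetric matrix with entries $|g_k(z)|\,G_{kl}\,|g_l(z)|$. The *stability boundary* of $G$ is
$$\lambda(G)=\sup\big(\{0\}\cup\{\operatorname{Re}z:\ \operatorname{Re}z>0,\ \rho(z)\ge1\}\big).$$

The function $\rho$ is continuous and tends to zero at infinity, so a positive supremum is attained. Also $\rho(z)\le\Delta/(\operatorname{Re}z)^2$, which gives $\lambda(G)\le\sqrt\Delta$.

**Theorem 1.** *Fix $G$ and $\gamma\in(0,1)$. As $n\to\infty$, the largest real part of an eigenvalue of $W$ converges in probability to $\lambda(G)$. Thus, for fixed $\theta$ and with probability tending to one, the uniform QRE of the centred game is linearly stable if $\theta>\lambda(G)$ and unstable if $\theta<\lambda(G)$.*

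### 3.2 Stability Analysis

**Definition 3.** Let $d\ge1$ and $M\ge8d$ be integers. Put $b=\lfloor M/(8d)\rfloor$ and $t_j=\lceil M/2\rceil+jb$ for $j=1,\dots,d$. The *staircase network* $S(d,M)$ has $M$ peripheral agents, numbered $1,\dots,M$, and two families of $d$ hubs. Hub $j$ of the first family is joined to agents $1,\dots,t_j$. Hub $j$ of the second family is joined to agents $t_j+1,\dots,M$.

This network has $M+2d$ agents and $dM$ edges. Every peripheral agent has degree $d$, which is the minimum degree. The hub degrees lie in $[M/4,3M/4]$, and any two of them differ by at least $b\ge M/(16d)$.

**Theorem 2 (The $N^{3/2}$ law).** *Let $\gamma\in(0,1)$.*

*(i) Every network with at least one edge satisfies*
$$\lambda(G)\ge\frac{\gamma(1-\gamma)}{16}\,\frac{\bar d}{\sqrt\Delta}.$$

*(ii) If $1\le d\le\gamma^2M/600$, then*
$$\lambda(S(d,M))<\max\Big\{\frac{10}{\sqrt\gamma},\ \frac{3\cdot10^4}{\gamma^{3/2}}\,\frac d{\sqrt M}\Big\}.$$

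*(iii) Let $e(N,\theta)$ be the largest number of edges of an $N$-agent network with $\lambda(G)<\theta$. If $N\ge10^8\gamma^{-3}$ and $10/\sqrt\gamma\le\theta\le\sqrt N$, then*
$$10^{-6}\gamma^2\,\theta N^{3/2}\le e(N,\theta)\le\frac{8}{\gamma(1-\gamma)}\,\theta N^{3/2}.$$
*The lower bound is met by a network of minimum degree at least $10^{-6}\gamma^2\theta\sqrt N$.*

The numerical constants have not been optimised.

**Proof of (i).** We show that stability limits the total response of the agents at each frequency. By (4), the number of edges prescribes how much response there must be over all frequencies.

Fix $\theta>\lambda(G)$ and $z=\theta+i\omega$. Write $g_k=\alpha_k+i\eta_k$ and $F(\omega)=\sum_k\alpha_k$. The real part of (3) reads
$$\frac{\alpha_k}{|g_k|^2}=\theta+\gamma(G\alpha)_k=:y_k.$$
Put $U=\sum_k\alpha_ky_k$. This equals both $\sum_k\alpha_k^2/|g_k|^2$ and $\sum_k|g_k|^2y_k^2$.

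Since $\rho(z)<1$, testing the matrix of Definition 2 on the vector $(\alpha_k/|g_k|)_k$ gives $\alpha^\top G\alpha\le U$. Hence $U=\theta F+\gamma\alpha^\top G\alpha\le\theta F+\gamma U$, that is,
$$U\le\frac{\theta F}{1-\gamma}.\tag{5}$$

Next multiply (3) by $g_k$ and sum over $k$. This gives $z\sum_kg_k+\gamma g^\top Gg=N$, whose imaginary part is
$$\omega F+\sum_k\eta_k\big(\theta+2\gamma(G\alpha)_k\big)=0.$$
By Cauchy–Schwarz, $|\omega|F\le2\sum_k|g_k|y_k\le2\sqrt{NU}$. Together with (5) this yields
$$\omega^2F(\omega)\le\frac{4N\theta}{1-\gamma}\qquad\text{for all }\omega\in\mathbb R.\tag{6}$$

Let $\Omega=2\sqrt\Delta+\theta$. By (4),
$$\int_{-\Omega}^{\Omega}\omega^2\alpha_k\,d\omega\ge\int\mu_k(d\nu)\int_{-\theta}^{\theta}\frac{(\nu+t)^2\,\theta}{\theta^2+t^2}\,dt\ge\frac\pi2\gamma d_k.$$
Summing over $k$ and using (6), we obtain
$$\gamma(1-\gamma)\bar d\le\frac{16}\pi\,\theta\,(2\sqrt\Delta+\theta).$$
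Now let $\theta\downarrow\lambda(G)$, and use $\lambda(G)\le\sqrt\Delta$ and $48/\pi<16$. ∎

**Proof of (ii).** Let $\theta$ be the stated maximum and $\Pi=\{\operatorname{Re}z\ge\theta\}$. Call $z\in\Pi$ *good* if
$$\gamma\sum_{k\text{ hub}}|g_k|\le|z|/4.$$
Since $|g_k|\le1/\theta$, every point of $\Pi$ with large $|z|$ is good.

Suppose that $z$ is good. By (3), each peripheral agent $l$ satisfies $|zg_l-1|\le1/3$. So every set $I$ of peripheral agents satisfies
$$\frac{2|I|}{3|z|}\le\Big|\sum_{l\in I}g_l\Big|\le\frac{4|I|}{3|z|}.\tag{7}$$
For a hub $k$ let $h_k=1/g_k=z+\gamma\sum_{l\sim k}g_l$. We claim that
$$B:=\frac M{|z|^2}\sum_{k\text{ hub}}|h_k|^{-2}\le\frac12.\tag{8}$$

*Low frequencies.* If $|z|^2\le\gamma M/12$, then (7) gives $|h_k|\ge\gamma M/(6|z|)-|z|\ge\gamma M/(12|z|)$. Hence $B\le288d/(\gamma^2M)\le1/2$.

*High frequencies.* If $|z|^2\ge2\gamma M$, then $|h_k|\ge|z|-\gamma M/|z|\ge|z|/2$. Hence $B\le2d/(\gamma^2M)\le1/2$.

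*Resonant frequencies.* In the remaining range we use that the neighbourhoods within a family are nested. For hubs $i,j$ of one family, (7) gives
$$|h_i-h_j|\ge\frac{2\gamma b\,|i-j|}{3|z|}\ge s|i-j|,\qquad s=\frac{\sqrt{\gamma M}}{34d}.$$
Let $j_0$ minimise $|h_j|$ within the family. Then $|h_j|\ge s|j-j_0|/2$, and also $|h_j|\ge\theta$. The sum of $|h_j|^{-2}$ over the family is therefore at most
$$\frac1{\theta^2}+2\int_0^\infty\min\Big\{\frac1{\theta^2},\frac4{s^2t^2}\Big\}\,dt=\frac1{\theta^2}+\frac8{\theta s}.$$
There are two families, and $M/|z|^2\le12/\gamma$. So
$$B\le\frac{24}{\gamma\theta^2}+\frac{6528\,d}{\gamma^{3/2}\theta\sqrt M}\le\frac12.$$
This proves (8).

By Cauchy–Schwarz and (8), a good point satisfies
$$\gamma\sum_{k\text{ hub}}|g_k|\le\gamma|z|\sqrt{d/M}<|z|/4.$$
The good points thus form a non-empty subset of $\Pi$ which is both open and closed. Hence all of $\Pi$ is good.

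The network is bipartite, so $\rho(z)$ is the norm of the hub-to-periphery block of the matrix in Definition 2. Bounding it by the Frobenius norm gives, throughout $\Pi$,
$$\rho(z)^2\le\sum_{k\text{ hub}}|g_k|^2\sum_{l\text{ peripheral}}|g_l|^2\le\frac{16}9B<1.$$
A positive supremum in Definition 2 is attained, so $\lambda(S(d,M))<\theta$. ∎

**Proof of (iii).** The upper bound follows from (i), since there are $N\bar d/2$ edges and $\Delta\le N$.

For the lower bound take $d=\lfloor10^{-5}\gamma^2\theta\sqrt N\rfloor$ and $M=N-2d\ge N/2$. The hypotheses give $1\le d\le\gamma^2M/600$, and the maximum in (ii) is at most $\theta$. Finally, $d\ge5\cdot10^{-6}\gamma^2\theta\sqrt N$, and the network has $dM$ edges. ∎

### 3.3 Games Without Centring

In the Gaussian game the equilibrium is random and depends on the network. Giving hubs different degrees still stabilises learning, and no limit in $n$ is needed. In both theorems, $C$ is a sufficiently large absolute constant, $n\ge2$, and $\gamma,\delta\in(0,1)$.

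**Theorem 3 (Large minimum degree).** *Suppose that $d\ge1$ and*
$$T^2\ge\frac C\gamma\Big(1+\frac{\ln(d/\delta)}n\Big),\qquad M\ge\Big(\frac{dnT}{\gamma\delta}\Big)^{C}.$$
*Then, with probability at least $1-\delta$, the Gaussian game on $S(d,M)$ has a linearly stable QRE.*

For fixed $n$ and $\gamma$, take $d=\lceil N^c\rceil$, $\delta=1/d$ and $M=N-2d$, where $c>0$ is a small absolute constant. For large $N$, the hypotheses then hold with $T=O(\sqrt{\ln N})$.

A *pendant* agent is an agent with exactly one neighbour.

**Theorem 4 (Stabilisation by adding agents).** *Let $H$ be any network on $N$ agents, and suppose that*
$$nT^2\ge\frac C\gamma\Big(1+\frac{\ln(N/\delta)}n\Big).$$
*There are integers $L_1,\dots,L_N$, chosen independently of the payoffs, with the following property. Attach $L_k$ pendant agents to each agent $k$ of $H$, and draw the Gaussian game on the enlarged network. With probability at least $1-\delta$, this game has a unique QRE, and every interior trajectory of (QLD) converges to it exponentially fast.*

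### 3.4 Discussion

The proofs share a simple interpretation. When a hub of degree $d_k$ changes its strategy, its neighbours respond, and negative correlation makes their responses push it back. The hub behaves like an oscillator of frequency about $\sqrt{\gamma d_k}$, damped by exploration. Hubs destabilise one another only when their frequencies are close.

A frequency window of width $\theta$ can hold order $\theta^2$ hubs, and the available frequencies span a range of order $\sqrt N$. This leaves room for order $\theta\sqrt N$ hubs, each joined to a constant fraction of the population. Inequality (6) shows that no other design does better in centred games.

Partial competition is essential. At $\gamma=0$, Definition 2 gives $\lambda(G)=\|G\|^{1/2}$, so a norm of the adjacency matrix does determine the boundary. At $\gamma=1$ the game is zero-sum and every network is stable.

The sharp law concerns local stability in centred games, with $n\to\infty$ for each fixed network. We do not determine the optimal exponent in Theorem 3. The construction in Theorem 4 adds at least exponentially many agents in $N$, and the original agents end up playing nearly uniformly.

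## 4 Representative Examples of Networks

**Regular networks.** If $G$ is $d$-regular with $d\ge1$, all $g_k$ equal one function $g$. Then $z=1/g-\gamma dg$ and $\rho=d|g|^2$. If $\rho\ge1$, then
$$\operatorname{Re}z=\frac{\operatorname{Re}g}{|g|}\Big(\frac1{|g|}-\gamma d|g|\Big)\le(1-\gamma)\sqrt d.$$
Equality holds at $z=(1-\gamma)\sqrt d$, where $g=d^{-1/2}$. Hence
$$\lambda(G)=(1-\gamma)\sqrt d.$$
This is the boundary given by the condition of Hussain and Belardinelli when the fixed point is uniform. A regular network with $\lambda(G)<\theta$ has at most $\theta^2N/(2(1-\gamma)^2)$ edges.

**Identical hubs.** The complete bipartite network $K_{d,M}$ has the same number of edges and the same peripheral degrees as $S(d,M)$. Let $g,g'$ be the response functions of its two sides, and put $p=\sqrt{dM}\,gg'$, so that $\rho=|p|$. Equation (3) gives
$$z^2=\sqrt{dM}\,(p^{-1}+\gamma^2p)-\gamma(d+M).$$
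Take $z$ in the first quadrant with $z^2=-\gamma(d+M)+i(1-\gamma^2)\sqrt{dM}$. Then $p\in\{-i,\,i/\gamma^2\}$, so $\rho(z)\ge1$. Since $|z|^2\le d+M$,
$$\lambda(K_{d,M})\ge\frac{\operatorname{Im}z^2}{2|z|}\ge\frac{1-\gamma^2}2\sqrt{\frac{dM}{d+M}}.$$

Thus, at minimum degree of order $\sqrt N$, regular and complete bipartite networks both need $\theta\gtrsim N^{1/4}$. The staircase network needs only a constant. The presence of hubs does not by itself explain the gain.

## 5 Conclusion

The number of neighbours controls the stability of Q-Learning on regular networks, but not on general ones. For centred competitive games with many actions, a fixed and sufficiently large value of $\theta$ supports order $N^{3/2}$ edges, and no network supports more. Without centring, networks of polynomial minimum degree can be stable at $T=O(\sqrt{\ln N})$, and adding agents can produce global convergence.

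Two questions remain open. One is the extremal number of edges for uncentred games. The other is how dense a network can be when convergence is required from every initial condition.

## Appendix A. The Stability Boundary

We prove Theorem 1. Write $\lambda=\lambda(G)$. Constants may depend on $G$ and $\gamma$, but not on $m$. "With high probability" refers to $m\to\infty$.

### A.1 Comparison with a Free Operator

Let $\mathbf W$ be obtained from $W$ by replacing the matrices $X,Y$ of all edges by $*$-free circular elements, and transposes by adjoints. Put $s(z)=\|(z-\mathbf W)^{-1}\|^{-1}$, with $s(z)=0$ on the spectrum. Let $s_m(z)$ be the smallest singular value of $z-W$.

We use Theorem 2.2 of Bandeira et al. (2024). Let $Z=A_0+\sum_i\xi_iA_i$ be a self-adjoint $q\times q$ matrix, with independent standard Gaussians $\xi_i$. Let $Z_{\rm free}$ be obtained by replacing the $\xi_i$ by free semicircular elements. Put $v^2=\|\operatorname{Cov}(Z)\|$ and $w^2=\|\mathbb E(Z-A_0)^2\|$. With probability at least $1-e^{-t^2}$, the Hausdorff distance between the spectra of $Z$ and $Z_{\rm free}$ is at most
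$$C\sqrt{vw}\,(\ln q)^{3/4}+Cvt,$$
where $C$ is universal.

Apply this to the Hermitian dilation of $z-W$, with $t=m^{1/4}$. Here $v=O(m^{-1/2})$ and $w=O(1)$.

To identify $Z_{\rm free}$, note that $\mathbb EXX^\top=\mathbb EX^\top X=I$ and $\mathbb EX^2=I/m$ are scalar matrices. By the free Wick formula, the real and imaginary parts of the free versions of all the $X,Y$ form a free semicircular family with variances $(1\pm1/m)/2$. The traces are faithful, so joint moments determine spectra. Hence $Z_{\rm free}$ has the spectrum of an operator within $O(1/m)$ of the dilation of $z-\mathbf W$.

Both $s$ and $s_m$ are 1-Lipschitz. A net argument therefore shows that, on any fixed disc and with high probability,
$$\sup_z|s_m(z)-s(z)|\le m^{-1/5}.\tag{9}$$
Also $\|W\|\le B$ with high probability, for a constant $B\ge1$.

### A.2 The Spectrum of the Free Operator

**Lemma 1.** *If $\operatorname{Re}z>\lambda$, then $s(z)>0$. If $\lambda>0$, then $s(z_0)=0$ for some $z_0$ with $\operatorname{Re}z_0=\lambda$.*

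*Proof.* On a full Fock space (Nica and Speicher 2006), take creation operators $a_{lk},b_{lk}$ of orthonormal vectors, for all ordered adjacent pairs. Form the $N\times N$ operator matrices
$$\mathbf a=(a_{lk}),\qquad \mathbf c=(\gamma a_{lk}-\beta b_{lk}),\qquad \mathcal W=\mathbf a-\mathbf c^*.$$
The vacuum moments of the entries of $\mathcal W$ obey the free Wick formula. The products $\mathcal W_{lk}^*\mathcal W_{lk}$ and $\mathcal W_{lk}\mathcal W_{lk}^*$ have mean $1$. The product $\mathcal W_{kl}\mathcal W_{lk}$ and its adjoint have mean $-\gamma$. All other covariances vanish.

These are the covariances of $\mathbf W$. So $\mathbf W$ is realised by restricting each entry of $\mathcal W$ to the reducing subspace generated from the vacuum by the entries and their adjoints.

Identify vectors $f\in\mathbb C^N$ with diagonal matrices. Then
$$\mathbf a^*f\mathbf a=\mathbf c^*f\mathbf c=\operatorname{diag}(Gf),\qquad\mathbf c^*f\mathbf a=\gamma\operatorname{diag}(Gf).$$
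Together with (3), this gives the factorisation
$$z-\mathcal W=(1+\mathbf c^*g)\,g^{-1}\,(1-g\mathbf a).\tag{10}$$
Let $\Sigma=G\operatorname{diag}(|g|^2)$, which has spectral radius $\rho(z)$. By induction,
$$((g\mathbf a)^j)^*(g\mathbf a)^j=\operatorname{diag}(\Sigma^j\mathbf 1).$$
The same identity holds for $\bar g\mathbf c=(\mathbf c^*g)^*$. Thus $g\mathbf a$ and $\mathbf c^*g$ have spectral radius $\sqrt{\rho(z)}$. If $\rho(z)<1$, then (10) is invertible. This proves the first claim.

For such $z$, let $\epsilon_k$ be the vacuum in coordinate $k$. Since $\mathbf c^*\epsilon_k=0$,
$$(z-\mathcal W)^{-1}\epsilon_k=g_k\sum_{j\ge0}(g\mathbf a)^j\epsilon_k.$$
The terms are orthogonal, and $\mathbf 1^\top\Sigma^j\mathbf 1\ge\rho(z)^j$. Therefore
$$Ns(z)^{-2}\ge\frac{\min_k|g_k|^2}{1-\rho(z)}.$$
If $\lambda>0$, choose $z_0$ with $\operatorname{Re}z_0=\lambda$ and $\rho(z_0)\ge1$. Letting $z\to z_0$ from the right gives $s(z_0)=0$. ∎

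Write $R(z)=(z-W)^{-1}$. Lemma 1 and (9) show that, for each $\varepsilon>0$, with high probability
$$\sup_{\operatorname{Re}z\ge\lambda+\varepsilon}\|R(z)\|\le C_\varepsilon.\tag{11}$$
This is the upper bound in Theorem 1. If $\lambda=0$, the lower bound follows from $\operatorname{tr}W=0$.

### A.3 Existence of an Unstable Eigenvalue

Now let $0<\theta_0<\theta_1<\theta_2<\lambda$. Let $\mathcal S$ be the event that $\|W\|\le B$ and all eigenvalues of $W$ have real part at most $\theta_0$. We must show that $\mathbb P(\mathcal S)\to0$.

**Lemma 2.** *For each $\delta>0$ there is a constant $C_1$ such that, for large $m$,*
$$\mathbb P\Big(\mathcal S\text{ and }\sup_{\operatorname{Re}z\ge\theta_2}\|R(z)\|>m^{C_1}\Big)\le\delta.$$

*Proof.* For scalar indices $i,j$ of $W$, write $i\sim j$ if they belong to adjacent agents. Fix $z\ne0$, so that $z-W$ is almost surely invertible.

Let $i\sim j$. Given all other entries, $w=W_{ji}$ has density at most $\sqrt m/\beta$. So any non-zero affine function $f(w)$, with coefficients depending on the other entries, satisfies
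$$\mathbb P(|f'/f|>t)\le\frac{2\sqrt m}{\beta t}.$$
The determinant and all cofactors of $z-W$ are affine in $w$. Moreover, for every index $p$,
$$\partial_w\ln\det(z-W)=-R_{ij},\qquad\partial_wR_{jp}=R_{jj}R_{ip}.$$
Let $\kappa(z)\ge1$ be the least number such that
$$|R_{ij}|\le\kappa,\qquad|R_{jj}R_{ip}|\le\kappa|R_{jp}|\qquad\text{for all }i\sim j\text{ and all }p.\tag{12}$$
If $R_{jp}$ vanishes identically in $w$, the second inequality holds trivially. A union bound gives $\mathbb P(\kappa(z)>t)\le Cm^4/t$. Hence $\mathbb E\ln\kappa(z)\le C\ln m$, uniformly in $z\neq0$.

Let $\pi$ be the harmonic measure of the half-plane $\{\operatorname{Re}z>\theta_1\}$, seen from $z_1=4B+\theta_2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\int\ln\kappa\,d\pi\le C\ln m.$$
From here on, constants may depend on $\delta$ and the $\theta_i$. Assume this bound and the event $\mathcal S$.

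Each entry of $R$ is bounded and analytic on the closed half-plane. The logarithm of its modulus is therefore at most the Poisson integral of its boundary values.

The identity $zR_{jj}=1+\sum_{i\sim j}W_{ji}R_{ij}$ gives $|R_{jj}|\le Cm\kappa$ on the boundary line. So $\int\ln^+|R_{jj}|\,d\pi\le C\ln m$. The Neumann series gives $|R_{jj}(z_1)|\ge1/(2z_1)$, and consequently
$$\int\ln^-|R_{jj}|\,d\pi\le\int\ln^+|R_{jj}|\,d\pi+\ln(2z_1)\le C\ln m.$$

For $i\sim j$, (12) gives
$$\ln^+|R_{ip}|\le\ln\kappa+\ln^-|R_{jj}|+\ln^+|R_{jp}|.$$
If no path of adjacent indices joins $p$ to $i$, then $R_{ip}=0$. Otherwise there is such a path of length at most $N+1$. Iterating along it from $j=p$, we get
$$\int\ln^+|R_{ip}|\,d\pi\le C\ln m\qquad\text{for all }i,p.$$

The Poisson kernels at points of $\{\operatorname{Re}z\ge\theta_2,\ |z|\le2B\}$ are at most a constant times the kernel at $z_1$. So $|R_{ip}(z)|\le m^C$ on this set. For $|z|>2B$ we have $\|R(z)\|\le1$. ∎

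Suppose that $\mathcal S$, (11) and the resolvent bound of Lemma 2 all hold. The three-lines theorem on $\theta_2\le\operatorname{Re}z\le\lambda+\varepsilon$ then gives
$$\|R(z_0)\|\le C_\varepsilon\,m^{C_1\varepsilon/(\lambda-\theta_2)}.$$
Choose $\varepsilon$ so that the exponent is $1/6$. By (9) and Lemma 1, $\|R(z_0)\|\ge m^{1/5}$ with high probability. The two bounds are incompatible for large $m$, so $\limsup\mathbb P(\mathcal S)\le\delta$. Since $\delta$ is arbitrary, Theorem 1 follows. ∎

## Appendix B. The Response of Peripheral Agents

Theorems 3 and 4 share the following setting. There are hubs and peripheral agents. Each peripheral agent is joined to exactly $d$ hubs and to no one else. In Theorem 4 the hubs are the agents of $H$, and $d=1$. Let $L_k$ be the number of peripheral neighbours of hub $k$. The index $l$ always denotes a peripheral agent.

For a hub profile $y$ with $y_k\in u+V$, define
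$$h_l(y)=\frac1T\sum_{k\sim l}A^{lk}y_k,\qquad f_k(y)=\sum_{l\sim k}PA^{kl}\sigma(h_l(y)).$$
Thus $f_k$ is the projected reward that hub $k$ receives from the periphery once it has adapted to $y$. Derivatives in $y$ are taken along $V$.

The matrix $A^{kl}+\gamma(A^{lk})^\top$ has mean zero and is independent of $A^{lk}$. Hence
$$\mathbb Ef=-\nabla\Psi,\qquad\Psi(y)=\gamma T\sum_l\mathbb E\ln\sum_ie^{h_{li}(y)}.$$
Put $D_l=D(\sigma(h_l(u)))$, $\tau=\mathbb E\operatorname{tr}D_l$ and $\kappa=\gamma\tau/T$. Since $A^{lk}P$ is independent of $A^{lk}u$,
$$\nabla\Psi(u)=0,\qquad\nabla^2\Psi(u)=\operatorname{diag}(\kappa L_kI).\tag{13}$$

**Lemma 3.** *Write $\partial_kf_k(u)=-\frac\gamma T\big(\sum_{l\sim k}\operatorname{tr}D_l\big)I+\Xi_k$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$\|\Xi_k\|\le\frac{C_0}T\Big(\Big[(n+t)\sum_{l\sim k}\operatorname{tr}D_l^2\Big]^{1/2}+n+t\Big),$$
*where $C_0$ is an absolute constant.*

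*Proof.* Condition on all the $D_l$. For unit vectors $e,e'\in V$,
$$T\langle e,\partial_kf_k(u)e'\rangle=\sum_{l\sim k}\big\langle(A^{kl})^\top e,\ D_lA^{lk}e'\big\rangle.$$
The vectors $(A^{kl})^\top e$ and $A^{lk}e'$ are standard Gaussian, with cross-covariance $-\gamma\langle e,e'\rangle I$. They are independent of the conditioning.

Diagonalise each $D_l$. Then $T\langle e,\Xi_ke'\rangle$ is a weighted sum of independent centred products of two standard Gaussians. The weights lie in $[0,1]$, and their squares sum to $\sum_{l\sim k}\operatorname{tr}D_l^2$. Apply Bernstein's inequality (Vershynin 2018, Theorem 2.8.2), and take a union bound over pairs $e,e'$ from a $1/4$-net of size at most $9^n$. ∎

The coordinates of $h=h_l(u)$ are independent $\mathcal N(0,s^2)$ variables, with $s^2=d/(nT^2)$. We need two bounds:
$$\mathbb E\|\sigma(h)\|^2\le\frac{e^{2s^2}}n,\qquad\tau\ge\frac c{1+s},\tag{14}$$
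where $c>0$ is absolute. The first follows from $\sigma(h)_i\le e^{h_i-\bar h}/n$, where $\bar h$ is the mean coordinate. For the second, we use in turn Gaussian integration by parts, convexity of log-sum-exp, and concavity of the logarithm applied to an average over pairs:
$$s^2\tau=\mathbb E\langle h,\sigma(h)\rangle\ge\mathbb E\ln\Big(\frac1n\sum_ie^{h_i}\Big)\ge\mathbb E\ln\cosh\frac{h_1-h_2}2\ge c\min(s,s^2).$$

## Appendix C. Staircase Networks Without Centring

We prove Theorem 3. Its hypothesis implies $T\ge1$. Write "poly" for any positive quantity bounded by an absolute power of $dnT/(\gamma\delta)$. By the choice of $C$, we may assume that $M$ exceeds each of the finitely many such quantities that arise. By (14), both $\tau$ and $\kappa$ are at least $1/\mathrm{poly}$.

The fluctuation $\xi=f+\nabla\Psi$ is a sum of $M$ independent centred terms. The derivatives of $\sigma$ up to third order are bounded by poly. So Chebyshev's and Markov's inequalities give, with probability at least $1-\delta/2$,
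$$\|\partial^j\xi(u)\|\le\mathrm{poly}\sqrt M\quad(j=0,1,2),\qquad\sup_y\|\partial^jf(y)\|\le\mathrm{poly}\,M\quad(j=2,3),$$
and $\sum_l\operatorname{tr}D_l\le2M\tau$. We also have $\|\nabla^3\Psi(u)\|\le\mathrm{poly}\,M$.

With probability at least $1-\delta/2$, the bound of Lemma 3 holds for all $2d$ hubs, with $t=\ln(8d/\delta)$. Assume both events.

**The equilibrium.** Interior zeros of $F(y)=f(y)-T(P\ln y_k)_k$ are the hub profiles of QRE. On the sphere $\|y-u\|=r\le1/(2n)$ we have $\langle\ln y_k,y_k-u\rangle\ge0$. Since $L_k\ge M/4$, Taylor's theorem and (13) give
$$\langle F(y),y-u\rangle\le\mathrm{poly}\sqrt M\,(r+r^2)-\tfrac14\kappa Mr^2+\mathrm{poly}\,Mr^3.$$
This is negative for a suitable $r=\mathrm{poly}/\sqrt M$. By Brouwer's theorem, $F$ has a zero $y^*$ with $\|y^*-u\|\le\mathrm{poly}/\sqrt M$.

**The Jacobian.** The network is bipartite, so the Jacobian of (1) at this QRE has the form
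$$-I+\begin{pmatrix}0&X\\Y&0\end{pmatrix},\qquad XY=\frac1T\,\partial f(y^*)\operatorname{diag}(D(y_k^*)).$$
Its eigenvalues are $-1$ or $-1\pm i\sqrt{\nu/(nT)}$, where $\nu$ is an eigenvalue of $-nT\,XY$.

Let $\mathbf K=\operatorname{diag}(\kappa L_kI)$. Taylor's theorem gives
$$-\partial f(y^*)=\mathbf K-\partial\xi(u)+\nabla^3\Psi(u)[y^*-u]+O(\mathrm{poly}).$$
On $V$ we have $\operatorname{diag}(nD(y^*_k))=I+E$, where $E$ is symmetric and block diagonal, with $\|E\|\le\mathrm{poly}/\sqrt M$. Both $\mathbf KE$ and $\nabla^3\Psi(u)[y^*-u]$ are symmetric. Therefore
$$-nT\,XY=\mathbf K+Z,\qquad\|Z\|\le\mathrm{poly}\sqrt M.$$
Each diagonal block $Z_{kk}$ equals $-\Xi_k$, plus a real symmetric matrix, plus $O(\mathrm{poly})$.

**Separating the hubs.** Let $(\mathbf K+Z)e=\nu e$ with $\|e\|=1$. Since $\mathbf K$ is symmetric, $|\nu-\kappa L_k|\le\|Z\|$ for some hub $k$. In particular, $\operatorname{Re}\nu\ge\kappa M/5$.

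The numbers $\kappa L_j$ are separated by at least $\kappa b\ge M/\mathrm{poly}$. So the part of $e$ outside block $k$ has norm at most $\mathrm{poly}/\sqrt M$. Block $k$ of the eigenvalue equation then reads
$$(\nu-\kappa L_k)e_k=Z_{kk}e_k+O(\mathrm{poly}).$$
Pair this with $e_k$ and take imaginary parts. Using Lemma 3 and $\operatorname{tr}D_l^2\le\operatorname{tr}D_l$, we get
$$|\operatorname{Im}\nu|\le\|\Xi_k\|+\mathrm{poly}\le\frac{2C_0}T\sqrt{M\tau(n+t)}.$$
Consequently
$$\Big|\operatorname{Im}\sqrt{\frac\nu{nT}}\Big|\le\frac{|\operatorname{Im}\nu|}{2\sqrt{nT\operatorname{Re}\nu}}\le\frac{C_0}T\sqrt{\frac{5(1+t/n)}\gamma}<1,$$
by the hypothesis on $T$. All eigenvalues of the Jacobian thus have negative real part. ∎

## Appendix D. Global Convergence

We prove Theorem 4. Number the agents of $H$ as $k=1,\dots,N$.

### D.1 Choice of the Network

Choose $K_0$ so that, with probability at least $1-\delta/4$, all payoff matrices on edges of $H$ have norm at most $K_0$. Fix an integer $R\ge\max\{2,(4NK_0/T)^2\}$, and set $L_k=R^kL$. The integer $L$ is chosen last. Implied constants are independent of $L$ and of the trajectory, except in terms written $O(e^{-t})$.

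Since $d=1$, the map $f_k$ depends only on $y_k$, and
$$f_k(y_k)=-L_k\nabla\psi(y_k)+\sqrt L\,\xi_k(y_k).$$
Here $\psi$ is the contribution of one pendant agent to $\Psi$, and $\xi_k$ is centred.

For a standard Gaussian matrix $A$ and $0\ne e\in V$,
$$\langle e,\nabla^2\psi(y)e\rangle=\frac\gamma T\,\mathbb E\big\langle Ae,\ D(\sigma(Ay/T))Ae\big\rangle>0.$$
By compactness, $\psi$ is strongly convex on the simplex.

Every derivative of $\xi_k$ has second moment bounded uniformly in $L$ and $y_k$. By the Sobolev embedding and Markov's inequality, with probability at least $1-\delta/4$ all the $\xi_k$ have $C^2$ norm on the simplex bounded by a constant independent of $L$.

We may assume $nT^2\ge8$. Then (14) gives $\mathbb E\operatorname{tr}D_l^2\le\mathbb E\|\sigma(h)\|^2\le1.3/n$ and $\tau=1-\mathbb E\|\sigma(h)\|^2\ge1/3$. Put
$$\kappa_k=\kappa R^k,\qquad\omega_k=\sqrt{\kappa_k/(nT)},\qquad B_k=\Xi_k/\sqrt L.$$
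The matrix $\partial\xi_k(u)$ equals $B_k$ plus a multiple of the identity. Apply Lemma 3 and the law of large numbers. For large $L$, with probability at least $1-\delta/2$, every $k$ satisfies
$$\|B_k\|^2\le\frac{4C_0^2R^k}{T^2}\Big(1+\frac{\ln(8N/\delta)}n\Big)\le\frac{R^k\gamma\tau n}4.$$
The last inequality uses the hypothesis on $T$. Equivalently,
$$\|B_k\|\,\omega_k\le\kappa_k/2.\tag{15}$$
From now on we assume these three events, and the argument is deterministic.

### D.2 An Absorbing Set

Fix any QRE $x^*$. For each agent $k$ of $H$,
$$TP\ln x_k^*=f_k(x_k^*)+\sum_jPA^{kj}x_j^*,$$
where $j$ runs over its neighbours in $H$. Pair this with $x_k^*-u$. The left side is non-negative, so strong convexity and $\nabla\psi(u)=0$ give
$$\|x_k^*-u\|=O(L^{-1/2}).\tag{16}$$

Given an interior trajectory of (1), define $y_k$ by $\dot y_k=x_k-y_k$ and $y_k(0)=u$. It stays in the simplex. For a pendant agent $l$ of $k$, the difference $Q_l-PA^{lk}y_k$ equals $e^{-t}$ times its initial value. Put
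$$q_k=Q_k-Q_k^*,\qquad v_k=x_k-x_k^*,\qquad w_k=\sqrt L\,(y_k-x_k^*).$$
Then
$$\dot w_k=\sqrt L\,v_k-w_k,\qquad\dot q_k=-q_k+f_k(y_k)-f_k(x_k^*)+\sum_jPA^{kj}v_j+O(e^{-t}).\tag{17}$$

Define the energy
$$E=\sum_k\Big[T\,\mathrm{KL}(x_k^*\|x_k)+L_k\big(\psi(y_k)-\psi(x_k^*)-\langle\nabla\psi(x_k^*),y_k-x_k^*\rangle\big)\Big].$$
The first term in brackets equals $T\ln\sum_ix^*_{ki}e^{q_{ki}/T}-\langle x_k^*,q_k\rangle$. It is convex in $q_k$, with gradient $v_k$. By (16), it is coercive on $V$ and comparable to $\|q_k\|^2$ on bounded sets, uniformly for large $L$. The second term is comparable to $\|w_k\|^2$.

Differentiating along (17) gives
$$\begin{aligned}\dot E={}&-\sum_k\Big[\langle v_k,q_k\rangle+L_k\langle\nabla\psi(y_k)-\nabla\psi(x_k^*),\,y_k-x_k^*\rangle\Big]\\&+\sqrt L\sum_k\langle v_k,\xi_k(y_k)-\xi_k(x_k^*)\rangle+\sum_k\sum_j\langle v_k,A^{kj}v_j\rangle+O(e^{-t}).\end{aligned}$$
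By convexity, the first line is at most $-E$. Since $\|v_k\|\le2$, the second line is $O(\sqrt E+1)+O(e^{-t})$. So every trajectory eventually remains in a set $\{E\le E_0\}$, where $E_0$ is independent of $L$ and of the trajectory.

On this set $\zeta=(q,w)$ is bounded, $E$ is comparable to $\|\zeta\|^2$, and $y_k-u=O(L^{-1/2})$. Taylor expansion, with (13) and (16), gives
$$\dot v_k=-\sqrt L\,\frac{\kappa_k}TD(x_k)w_k+O(\|\zeta\|)+O(e^{-t})\tag{18}$$
and
$$\begin{aligned}\dot E={}&-\sum_k\big[\langle v_k,q_k\rangle+\kappa_k\|w_k\|^2\big]+\sum_k\langle v_k,\partial\xi_k(u)w_k\rangle\\&+\sum_k\sum_j\langle v_k,A^{kj}v_j\rangle+O(L^{-1/2}\|\zeta\|^2)+O(e^{-t}).\end{aligned}\tag{19}$$

### D.3 Averaging the Oscillations

Write $F\equiv F'$ if, on the absorbing set,
$$F-F'=L^{-1/2}\dot\Phi+O(L^{-1/2}\|\zeta\|^2)+O(e^{-t})$$
for some function of the state $\Phi=O(\|\zeta\|^2)$. Let $B$ be any bounded matrix. Take $\Phi$ to be, in turn, $\frac12\|w_k\|^2$, $\frac13\sum_iw_{ki}^3$ and $\langle w_k,Bv_j\rangle$. Then (17) and (18) give
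$$\langle v_k,w_k\rangle\equiv0,\qquad\sum_iv_{ki}w_{ki}^2\equiv0,\qquad\langle v_k,Bv_j\rangle\equiv\frac{\kappa_j}T\langle w_k,BD(x_j)w_j\rangle.\tag{20}$$

*A single hub.* Use the third relation with $j=k$ and $B=I$, then the second relation and (16):
$$\|v_k\|^2\equiv\frac{\kappa_k}T\langle w_k,D(x_k)w_k\rangle\le\frac{\kappa_k}T\sum_ix_{ki}w_{ki}^2\equiv\omega_k^2\|w_k\|^2.$$
By the first relation,
$$\langle v_k,\partial\xi_k(u)w_k\rangle\equiv\langle v_k,B_kw_k\rangle\le\frac{\|B_k\|}2\Big(\frac{\|v_k\|^2}{\omega_k}+\omega_k\|w_k\|^2\Big).$$
By (15), up to terms which are $\equiv0$, this is at most $\frac12\kappa_k\|w_k\|^2$.

*An edge of $H$.* Let $j<k$ be adjacent, and put $B=A^{kj}+(A^{jk})^\top$. The edge contributes $\langle v_k,Bv_j\rangle$ to (19). By (20), up to terms which are $\equiv0$, this is at most
$$\frac{2K_0}T\kappa_j\|w_k\|\|w_j\|\le\frac{K_0}{T\sqrt R}\big(\kappa_k\|w_k\|^2+\kappa_j\|w_j\|^2\big).$$
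This is where the different numbers of pendant agents are used. By the choice of $R$, the sum over all edges is at most $\frac14\sum_k\kappa_k\|w_k\|^2$.

Collecting the functions $\Phi$, we obtain $\widetilde E=E+O(L^{-1/2}\|\zeta\|^2)$ such that
$$\frac{d\widetilde E}{dt}\le-\sum_k\Big[\langle v_k,q_k\rangle+\frac{\kappa_k}4\|w_k\|^2\Big]+O(L^{-1/2}\|\zeta\|^2)+O(e^{-t}).$$
On the absorbing set, the sum is at least a constant times $\|\zeta\|^2$. So for a sufficiently large deterministic $L$, the function $\widetilde E$ is comparable to $\|\zeta\|^2$, and for some $c>0$
$$\frac{d\widetilde E}{dt}\le-c\widetilde E+O(e^{-t}).$$
Hence $\zeta\to0$ exponentially fast. The pendant agents converge too, because $Q_l=PA^{lk}y_k+O(e^{-t})$.

Thus every interior trajectory converges to $x^*$. Every QRE is a constant interior trajectory, so $x^*$ is the only QRE. ∎
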